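# A CAPACITY LAW FOR SEPARATE AGGREGATION IN LEARNING-AUGMENTED COLUMN-AND-CONSTRAINT GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural surrogates for two-stage robust optimization often encode the decision and the scenario separately, and then combine the two codes in a rectified linear unit (ReLU) value head. A recent theorem bounds the dimension of the scenario code from below. It needs a continuous encoder and a continuum of scenarios, and it controls only the uniform error. We prove mean-square bounds that allow arbitrary encoders, unbounded weights, and finite scenario sets. For codes of dimension $d$ and a head with hidden widths $w_1,\dots,w_L$, the governing quantity is the capacity $\kappa=\sum_\ell d\log_2(1+w_\ell/d)$. Under standard concentration assumptions, no such surrogate approximates a bilinear value $x^\top M\xi$ better than a matrix of rank $O(\kappa)$ does. A matching construction determines the largest explainable variance up to a constant factor, for every $M$, $d$, and choice of widths. The lower bound extends to nonlinear recourse values. For the $r$-component recourse families of the earlier work, we also find two exact thresholds. The optimal uniform error with a continuous $d$-dimensional scenario code is $\frac12\lceil (r-d)/2\rceil$. Vanishing relative mean-square error requires $(1-o(1))r$ head units in any dimension, and $r$ units suffice.

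## 1 INTRODUCTION

Many planning problems fix a decision $x$, observe a scenario $\xi$, and then choose a recourse action. Two-stage robust optimization (2RO) asks for

$$\min_{x\in X}\max_{\xi\in\Xi}Q(x,\xi),$$

where $Q(x,\xi)$ is the cost under optimal recourse. Column-and-constraint generation (C&CG) alternates between improving $x$ and finding a bad scenario for it (Zeng & Zhao, 2013). Neur2RO speeds up both steps by embedding a trained surrogate

$$\widehat Q(x,\xi)=G\big(E_x(x),E_\xi(\xi)\big) \tag{1}$$

in mixed-integer programs (Dumouchelle et al., 2024). The two inputs meet only in the head $G$, which is a small ReLU network.

Anonymous (2026, Theorem 1) proved a limitation of this separate aggregation. For a finite set $A$ of decisions, consider the value response $\mathcal R_A(\xi)=(Q(x,\xi))_{x\in A}$. If it is injective on an $r$-dimensional family of scenarios, then an exact surrogate with continuous $E_\xi$ needs $r$ scenario dimensions. With fewer dimensions, the Borsuk–Ulam theorem gives a positive uniform error. For $Q=x^\top\xi$ on $\{0,1\}^r\times[0,1]^r$, the error bound derived there is below $1/(2\sqrt r)$.

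That theorem leaves three questions open. Surrogates are trained in mean square, and a uniform error may occur on a negligible set. Disruption scenarios form a finite set, where the topological argument gives no dimension bound. Finally, the theorem does not say how well a given architecture can do. We address all three by accounting for the head together with the code dimension.

Our contributions are:

- We prove a spectral lower bound on the mean-square error of separate aggregation, with no continuity, precision, or weight assumption (Theorem 1).
- We match it up to constants for every bilinear value, whenever the head has one hidden layer or the two codes have equal dimension. This gives the optimal tradeoff among dimension, width, and depth on binary scenarios (Corollary 2).
- For the recourse families of Anonymous (2026), we compute the exact uniform error in each dimension and the sharp number of head units (Theorem 3).

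## 2 RELATED WORK

**Set representations and continuous codes.** Lower bounds on the latent dimension of Deep Sets and Janossy pooling are known for uniform approximation with continuous encoders (Wagstaff et al., 2022; Syed et al., 2026). The use of Borsuk–Ulam against continuous codes is classical in the theory of nonlinear widths (DeVore et al., 1989). The lower bound in Theorem 3(a) follows this method, using a nonlinear odd map from a sphere as in Siegel (2024). Theorem 1 uses no topology.

**Dual encoders.** If the head is an inner product, the surrogate has rank at most $d$, and the Eckart–Young theorem gives its best error (Zhao & Li, 2026). Weller et al. (2025) and Jayaram et al. (2026) prove dimension bounds for such heads in retrieval. Rank does not constrain a ReLU head, since even $\mathrm{ReLU}(u+z)$ is a kernel of infinite rank. For ReLU readouts, counting arguments give lower bounds for exact computation (Kozachinskiy, 2024; Li et al., 2026, Proposition H.6). The layerwise counting and the digit extraction that we use go back to work on VC dimension (Bartlett et al., 1998; 2019).

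**Communication complexity.** Once the earlier activations are known, a ReLU unit compares a function of $x$ with a function of $\xi$. Vardi et al. (2021) used this fact to prove $\Omega(r)$ size bounds for exact or uniform computation of explicit functions. In mean square, their bound is $\Omega(r/\log r)$. Gröger & Turán (1991) proved an $\Omega(r)$ bound for randomized linear decision trees computing the inner product modulo two. We combine the comparison viewpoint with the folklore bisection protocol for comparing independent numbers.

Applying concentration on large rectangles is the idea behind the Gap-Hamming lower bound (Chakrabarti & Regev, 2012; Vidick, 2012; Sherstov, 2012). Hadar et al. (2019) bound the communication needed to estimate a correlation in mean square. Gopalan et al. (2025) give spectral lower bounds for worst-case distributed estimation. These works count communicated bits. To our knowledge, the singular-value tail bound and the matching law in code dimension and layer widths proved here are new.

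## 3 PRELIMINARIES

### 3.1 Separately aggregated surrogates

A *surrogate* has the form (1). The encoders are arbitrary measurable maps into $\mathbb R^{d_x}$ and $\mathbb R^{d_\xi}$, where $d_x,d_\xi\ge1$. We write $d_-=\min\{d_x,d_\xi\}$ and $d_+=\max\{d_x,d_\xi\}$.

The head has $L\ge1$ hidden layers of widths $w_1,\dots,w_L\ge1$, and $N=\sum_\ell w_\ell$ units in total. Each unit applies ReLU to an affine function of the codes and of the units in earlier layers. The output is affine in the codes and all units. Thus skip connections are allowed, and all weights are unrestricted. Define

$$\kappa(d)=\sum_{\ell=1}^L d\log_2\Big(1+\frac{w_\ell}{d}\Big). \tag{2}$$

The $\ell$-th term increases with $d$ and lies between $\min\{w_\ell,d\}$ and $w_\ell/\ln2$. In particular, $1\le\kappa(d)\le N/\ln 2$.

### 3.2 Input distributions

A random vector $X$ is *$K$-regular* if it has mean zero and identity covariance, and if every convex 1-Lipschitz function $\phi$ satisfies

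$$\mathbb P\big(|\phi(X)-\mathbb E\phi(X)|\ge t\big)\le 2e^{-t^2/K^2}\qquad(t>0). \tag{3}$$

Standard Gaussian vectors are regular with an absolute constant $K$. Vectors with independent, standardized, uniformly bounded coordinates are regular with $K$ depending only on the bound (Talagrand, 1995). This covers the uniform distributions on $\{0,1\}^r$ and $[0,1]^r$ after standardization, which the encoders can absorb.

For functions of $(x,\xi)$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product. A function is *additive* if it has the form $a(x)+b(\xi)$.

### 3.3 The value-response spectrum

For independent regular inputs, the *interaction matrix* of $Q\in L^2$ is $M=\mathbb E[Q(x,\xi)\,x\xi^\top]$. The products $x_i\xi_j$ are centered and orthonormal. Hence $x^\top M\xi$ is the orthogonal projection of $Q$ onto the bilinear forms, and $\|M\|_F^2\le\operatorname{Var}Q$.

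Let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be the singular values, padded with zeros. For real $t\ge0$, put

$$S_t(M)=\sum_{j\le t}\sigma_j(M)^2,\qquad T_t(M)=\sum_{j>t}\sigma_j(M)^2 .$$

For an integer $k$, $T_k(M)$ is the squared error of the best rank-$k$ approximation of $M$.

## 4 MOTIVATION

Dimension alone cannot bound the mean-square error. Divide $[0,1]^r$ into small cubes. A continuous scalar encoder can output the index of the cube containing $\xi$, except on a set of arbitrarily small measure. A sufficiently large head then recovers $\xi$ approximately. On a finite scenario set, the same scheme is exact.

A lower bound must therefore measure how much of the code the head can use. A layer narrower than the code extracts about one bit per unit. A wider layer extracts about $\log_2(w_\ell/d)$ bits per code coordinate. The capacity (2) combines these two regimes, and the next section shows that it is the correct measure.

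## 5 CAPACITY OF SEPARATE AGGREGATION

### 5.1 The capacity law

**Theorem 1** (Value-response spectrum)**.** *Let $x$ and $\xi$ be independent and $K$-regular. Let $Q\in L^2$ have interaction matrix $M$ of rank $r\ge1$. Fix the code dimensions and the widths, and set*

$$\kappa=\begin{cases}\kappa(d_-), & L=1,\\[2pt] \min\big\{\kappa(d_+),\ d_-\sum_{\ell}\log_2(1+rw_\ell)\big\}, & L\ge2.\end{cases}$$

*There are constants $C,c>0$, depending only on $K$, with the following properties.*

*(a) If $Q-x^\top M\xi$ is additive, every surrogate satisfies*

$$\|Q-\widehat Q\|^2\ \ge\ T_{C\kappa}(M).$$

*(b) For arbitrary $Q$ and every $t\ge1$, every surrogate satisfies*

$$\|Q-\widehat Q\|^2\ \ge\ T_{Ct\kappa}(M)-\frac{2}{\sqrt t}\operatorname{Var}Q .$$

*(c) If $Q=x^\top M\xi$, some surrogate satisfies*

$$\|Q-\widehat Q\|^2\ \le\ \|Q\|^2-c\,S_{\kappa(d_-)}(M).$$

*If in addition $x$ and $\xi$ are uniform sign vectors and $M$ is diagonal, some surrogate satisfies $\|Q-\widehat Q\|^2\le T_{\kappa(d_-)/64}(M)$.*

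Appendix A.1 gives the proof. Suppose that $Q=x^\top M\xi$, and that $L=1$ or $d_x=d_\xi$. Then (a) and (c) combine to give

$$\sup_{\widehat Q}\big(\|Q\|^2-\|Q-\widehat Q\|^2\big)\ =\ \Theta_K\Big(\sum_{j\le\kappa(d_-)}\sigma_j(M)^2\Big). \tag{4}$$

The separate models in the main experiments of Anonymous (2026) have both $L=1$ and $d_x=d_\xi$. For every architecture, $\kappa\le N/\ln2$ and $\kappa\le d_\xi\sum_\ell\log_2(1+rw_\ell)$. The first bound limits a small head however large the codes are. The second limits a small scenario code however large the decision code is.

The theorem determines the required dimension on binary scenarios.

**Corollary 2** (Discrete scenario dimension)**.** *Let $Q=x^\top\xi$ with $x,\xi$ independent and uniform on $\{\pm1\}^r$. Let $d_x=d_\xi=d$, and let the head have $L$ equal layers with $N\ge256r$ units in total. The least $d$ permitting exact representation and the least $d$ permitting mean-square error $r/2$ are both*

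$$\Theta\Big(1+\frac{r}{L\log(N/r)}\Big).$$

### 5.2 Exact thresholds

Anonymous (2026) constructs recourse problems with uncertainty in the objective, in the constraints, and in both. All three have the value function in the next theorem.

**Theorem 3** (Exact thresholds)**.** *Let $Q(x,\xi)=x^\top\xi$ on $\{0,1\}^r\times[0,1]^r$.*

*(a) Let $1\le d\le r$. Among all maps (1) with continuous $E_\xi:[0,1]^r\to\mathbb R^d$ and unrestricted $E_x$ and $G$, the least uniform error is exactly*

$$\frac12\Big\lceil\frac{r-d}{2}\Big\rceil .$$

*(b) Let the inputs be independent and uniform. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that every surrogate with $N\le(1-\delta)r$ has $\|Q-\widehat Q\|^2\ge c_\delta r$, whatever its depth and code dimensions. Some surrogate with $N=r$ is exact.*

Part (a) uses the same model as the earlier theorem. For $d\le r/2$, it raises the error bound from order $r^{-1/2}$ to order $r$. Appendix A.3 proves Theorem 3. Proposition 10 in Appendix A.4 treats general injective responses, and shows that for ReLU heads the earlier dimension bound holds without continuity of the encoder.

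### 5.3 Consequences for C&CG

For the family in Theorem 3(b), $\operatorname{Var}Q=5r/48$, and the interaction matrix of the standardized inputs is $I/\sqrt{48}$. Theorem 1(a) therefore bounds the coefficient of determination by $R^2\le\frac45+O(\kappa/r)$. Anonymous (2026) measured $R^2=79.74\%$ for separate aggregation at $r=32$. This agrees with the limit $4/5$, although our constants are too large to apply at that size.

Proposition 9 in Appendix A.2 applies Theorem 1(b) to facility location with binary disruptions. There, separate aggregation with $\kappa=o(r)$ misses a constant fraction of the variance. The Conditional Set Decoder of Anonymous (2026), which pairs components before pooling, is exact with a scalar pooled state.

Proposition 11 in Appendix A.5 concerns the choice of an adverse scenario among sampled candidates. It bounds how much a surrogate can gain over a rule that ignores the decision.

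## 6 CONCLUSION

For bilinear values, separate aggregation with a ReLU head explains as much variance as a low-rank approximation, up to a constant factor. The corresponding rank is the capacity (2). This extends the dimension obstruction of Anonymous (2026) to the training loss and to finite scenario sets.

Three limitations remain. The constants in Theorem 1 are not optimized. Its upper and lower bounds need not match when the head is deep and the code dimensions are very unequal. For nonlinear values, the lower bound detects only the bilinear component.

## A PROOFS

Entropies are measured in nats, and $\eta(p)$ denotes the binary entropy function.

### A.1 Proof of Theorem 1

A *rectangle partition* is a countable family of disjoint measurable sets $R=R_x\times R_\xi$ whose probabilities are positive and sum to one. Its entropy is $H=\mathbb E_R\ln(1/\mathbb P(R))$. Conditional on $R$, the inputs remain independent. We denote their conditional covariances by $\Sigma_R$ and $\Sigma_R'$.

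We first show that a partition of low entropy preserves the tail of the spectrum. We then construct such a partition from the head.

#### Conditioning preserves the spectral tail

Put $\psi(\lambda)=\min\{(\lambda-1)^2,|\lambda-1|\}$ and $\Psi(\Sigma)=\operatorname{tr}\psi(\Sigma)$.

**Lemma 4.** *There is $\beta=\beta(K)$ with the following property. If a $K$-regular vector $X$ has mean $\mu$ and covariance $\Sigma$ conditional on an event of probability $e^{-u}$, then $|\mu|^2\le4\beta u$ and $\Psi(\Sigma)\le12\beta u$.*

*Proof.* Adamczak (2015, Theorem 2.3) shows that, for an absolute $c_0>0$, every square matrix $\Gamma$, and every $t>0$,

$$\mathbb P\big(|X^\top\Gamma X-\operatorname{tr}\Gamma|\ge t\big)\le2\exp\Big(-c_0\min\Big\{\frac{t^2}{K^4\|\Gamma\|_F^2},\frac{t}{K^2\|\Gamma\|_{\rm op}}\Big\}\Big).$$

Apply the standard conversion from tails to exponential moments to this bound and to (3). It gives $\beta=\beta(K)$ such that

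$$\ln\mathbb E e^{v^\top X}\le\beta|v|^2,\qquad \ln\mathbb E e^{X^\top\Gamma X-\operatorname{tr}\Gamma}\le\beta\|\Gamma\|_F^2$$

for all $v$ and all $\Gamma$ with $\|\Gamma\|_{\rm op}\le1/\beta$. By Jensen's inequality, the conditional mean of a random variable $Z$ on the event is at most $u+\ln\mathbb Ee^Z$.

Taking $Z=\mu^\top X/(2\beta)$ gives $|\mu|^2/(2\beta)\le u+|\mu|^2/(4\beta)$, which is the first claim.

Now let $\Gamma$ be $\Sigma-I$ with its eigenvalues clipped to $[-1,1]$. Then $\operatorname{tr}(\Gamma(\Sigma-I))=\Psi(\Sigma)$ and $\|\Gamma\|_F^2\le\Psi(\Sigma)$. Taking $Z=(X^\top\Gamma X-\operatorname{tr}\Gamma)/(2\beta)$ gives

$$\frac{\Psi(\Sigma)-|\mu|^2}{2\beta}\le u+\frac{\Psi(\Sigma)}{4\beta}.$$

Thus $\Psi(\Sigma)\le4\beta u+2|\mu|^2\le12\beta u$. □

**Lemma 5.** *For independent $K$-regular inputs, a rectangle partition of finite entropy $H$, and an integer $\nu\ge0$,*

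$$\mathbb E_R\,T_\nu\big(\Sigma_R^{1/2}M\Sigma_R'^{1/2}\big)\ \ge\ T_k(M),\qquad k=\lceil4\nu+220\beta H\rceil .$$

*Proof.* Write $\sigma_j=\sigma_j(M)$. Fix $R$, omit it from the notation, and put $\Psi=\Psi(\Sigma)+\Psi(\Sigma')$.

Obtain $D$ from $\Sigma$ by replacing every eigenvalue outside $[1/2,2]$ by $1$, and obtain $D'$ from $\Sigma'$ in the same way. The total number $n$ of replaced eigenvalues is at most $4\Psi$. Let $\widetilde M=D^{1/2}MD'^{1/2}$ and

$$\rho_j=\sigma_j(\widetilde M)^2/\sigma_j^2\in[1/4,4],\qquad y_j=\rho_j\mathbf 1\{j>\nu+n\}\qquad(j\le r).$$

The matrix $\Sigma^{1/2}M\Sigma'^{1/2}-\widetilde M$ has rank at most $n$. Weyl's inequality therefore gives

$$T_\nu\big(\Sigma^{1/2}M\Sigma'^{1/2}\big)\ge T_{\nu+n}(\widetilde M)=\sum_{j\le r}\sigma_j^2y_j. \tag{5}$$

Fix $p\le r$. Let the columns of $U$ and $V$ be the first $p$ left and right singular vectors of $M$. Write $D^{-1/2}U=\bar U(U^\top D^{-1}U)^{1/2}$, where $\bar U$ has orthonormal columns, and define $\bar V$ likewise. We have

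$$U^\top MV=(D^{-1/2}U)^\top\widetilde M\,(D'^{-1/2}V),\qquad |\det(\bar U^\top\widetilde M\bar V)|\le\prod_{j\le p}\sigma_j(\widetilde M).$$

Taking determinants in the identity and squaring yields

$$1\le\det(U^\top D^{-1}U)\,\det(V^\top D'^{-1}V)\prod_{j\le p}\rho_j .$$

Take logarithms, and apply $\ln z\le z-1$ to each $\rho_j$ and to each eigenvalue. This gives

$$\sum_{j\le p}\rho_j\ge p+\operatorname{tr}U^\top(I-D^{-1})U+\operatorname{tr}V^\top(I-D'^{-1})V .$$

We claim that $I-D^{-1}\succeq\Sigma-I-2\psi(\Sigma)$. For an eigenvalue $\lambda\in[1/2,2]$, this follows from $1-1/\lambda=(\lambda-1)-(\lambda-1)^2/\lambda$. For any other eigenvalue, the left side is zero and the right side is negative. The same inequality holds for $D'$. Since $\sum_{j\le p}(\rho_j-y_j)\le4(\nu+n)\le 4\nu+16\Psi$, we obtain

$$\sum_{j\le p}y_j\ge p-4\nu-18\Psi+\operatorname{tr}U^\top(\Sigma-I)U+\operatorname{tr}V^\top(\Sigma'-I)V .$$

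Now average over $R$, noting that $U$ and $V$ do not depend on $R$. Let $\mu,\mu'$ be the conditional means. Then $\mathbb E_R(\Sigma-I)=-\mathbb E_R\,\mu\mu^\top$, and similarly for $\Sigma'$. Lemma 4 gives $\mathbb E_R(|\mu|^2+|\mu'|^2)\le4\beta H$ and $\mathbb E_R\Psi\le12\beta H$. Because $y_j\ge0$, it follows that $\sum_{j\le p}\mathbb E_Ry_j\ge(p-k)_+$.

Summation by parts, with $\sigma_{r+1}=0$, now gives

$$\sum_{j\le r}\sigma_j^2\,\mathbb E_Ry_j\ge\sum_{p\le r}(\sigma_p^2-\sigma_{p+1}^2)(p-k)_+=T_k(M).$$

Together with (5), this proves the lemma. □

**Lemma 6.** *Let the inputs be independent with finite second moments. Suppose that $f=a(x)+b(\xi)+\sum_{i\le\nu}a_i(x)b_i(\xi)$ on a rectangle $R$ of positive probability. Then*

$$\mathbb E\big[(x^\top M\xi-f)^2\mid R\big]\ge T_\nu\big(\Sigma_R^{1/2}M\Sigma_R'^{1/2}\big).$$

*Proof.* We may assume that $a,b,a_i,b_i$ are bounded. Otherwise, exhaust $R$ by subrectangles on which they are bounded and pass to the limit.

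Regard functions in $L^2(R)$ as kernels of Hilbert–Schmidt operators. Centering in both variables is an orthogonal projection. It removes $a+b$, so it sends $f$ to a kernel of rank at most $\nu$. It sends $x^\top M\xi$ to $(x-\mu)^\top M(\xi-\mu')$, whose nonzero singular values are those of $\Sigma_R^{1/2}M\Sigma_R'^{1/2}$. The Eckart–Young theorem completes the proof. □

#### From the head to a rectangle partition

We use the standard arrangement bound: $m$ affine functions on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom mi$ sign vectors in $\{-,0,+\}^m$. This number is at most $(1+2m)^d$, and it is at most $(2em/d)^d$ when $m\ge d$.

**Lemma 7.** *Let the inputs be independent, and let $\widehat Q$ be a surrogate.*

*(i) There is a rectangle partition with $H\le11\kappa(d_+)$ such that $\widehat Q$ is additive on each rectangle.*

*(ii) If $L=1$, there is a rectangle partition with $H\le11\kappa(d_-)$ such that, on each rectangle, $\widehat Q$ has the form in Lemma 6 with $\nu\le\kappa(d_-)$.*

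*Proof.* We repeatedly split the current rectangle by revealing finite-valued functions of $x$ or of $\xi$. If the process stops almost surely, its leaves form a rectangle partition. By the chain rule, its entropy is the expected sum of the conditional entropies of the splits. We call this sum the cost.

*One comparison.* Suppose we want the sign of $\alpha(x)-\gamma(\xi)$. For an integer $q\ge2$, take the quantiles of $\alpha(x)$ of orders $1/q,\dots,(q-1)/q$, conditional on the current rectangle. These points, together with the open intervals of their complement, are the *cells* of the *$q$-grid*. There are at most $2q-1$ cells, and each open interval contains $\alpha(x)$ with probability at most $1/q$.

The cells of $\alpha(x)$ and $\gamma(\xi)$ determine the sign unless they are the same open interval. In that case we call the comparison *undecided*. By independence, this has probability at most $1/q$.

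Take $q=2$, reveal both cells, and repeat with a new grid while the comparison is undecided. Each round has at most nine outcomes, and the expected number of rounds is at most two. One comparison therefore costs at most $2\ln9$.

*One layer.* Let $d=d_+$. Suppose that the activation states in all earlier layers are constant on the current rectangle. The $w$ preactivations of the next layer are then $\alpha_i(x)-\gamma_i(\xi)$, where $\alpha_i$ is affine in $E_x(x)$ and $\gamma_i$ is affine in $E_\xi(\xi)$.

If $w\le d$, resolve the comparisons one at a time. This costs at most $2w\ln9\le 11d\log_2(1+w/d)$.

If $w>d$, let $q=\lceil w/d\rceil$. Form a $q$-grid for each unit, and reveal the cells of all $\alpha_i$ and all $\gamma_i$. On each side, these cells are determined by the signs of $w(q-1)\le w^2/d$ affine functions of the code. Each side therefore costs at most $d\ln(2ew^2/d^2)$. The expected number of undecided units is at most $w/q\le d$, and we resolve these one at a time. The total cost is at most

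$$2d\ln(2e)+4d\ln(w/d)+2d\ln9\le11\,d\log_2(1+w/d). \tag{6}$$

After the last layer, all activation states are constant on each rectangle. There $\widehat Q$ is affine in the codes, hence additive. This proves (i).

*A single hidden layer.* By symmetry, let $d=d_-=d_\xi$. If $w\le d$, resolve all units one at a time and take $\nu=0$.

If $w>d$, use the same grids as above, but reveal only the cells of the $\gamma_i$. The set of undecided units is now a function of $x$. By subadditivity of entropy, revealing this set costs at most

$$w\,\eta(1/q)\le(w/q)\ln(eq)\le d\ln(2ew/d).$$

Then resolve the undecided units. The total cost is again bounded by (6).

On each final rectangle, every activation state is a function of $x$ alone. Hence $\widehat Q=a(x)+\sum_{i\le d}a_i(x)E_\xi(\xi)_i$ there. Finally, $d\le\kappa(d)$ because $w>d$. □

#### Proof of part (a)

Let $\mathcal F$ consist of all functions $\widehat Q+a(x)+b(\xi)$ with the given architecture. This class is closed under scalar multiplication. We prove that, for some $C_0=C_0(K)$,

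$$\|x^\top M\xi-f\|^2\ge T_k(M)\quad\text{for all }f\in\mathcal F,\qquad k=\lceil C_0\kappa\rceil. \tag{7}$$

This implies (a), since $\kappa\ge1$. Lemmas 5, 6, and 7 give (7) with $\kappa(d_+)$ in place of $\kappa$, and with $\kappa(d_-)$ when $L=1$. It remains to prove it with $\kappa'=d_-\sum_\ell\log_2(1+rw_\ell)$. By symmetry, assume that $d_-=d_\xi$.

Let $\varepsilon(x)=\mathbb E_\xi(x^\top M\xi-f(x,\xi))^2$, which we may assume is integrable. Let the columns of $U$ be an orthonormal basis of the range of $M$. The mean of the random vector $(U^\top xx^\top U,\varepsilon(x))\in\mathbb R^{r^2+1}$ lies in the convex hull of its finite values. Carathéodory's theorem thus gives $m\le r^2+2$ points $x^i$ and probability weights $p_i$ with

$$\sum_ip_iU^\top x^i(x^i)^\top U=I,\qquad\sum_ip_i\varepsilon(x^i)=\|x^\top M\xi-f\|^2 .$$

The matrix $F$ with rows $\sqrt{p_i}(x^i)^\top$ is therefore an isometry on the range of $M$.

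Classify the scenarios by the activation states of all units at all the points $x^i$. Once the earlier layers are fixed, layer $\ell$ contributes $mw_\ell$ affine functions of $E_\xi(\xi)$. The number of classes is consequently at most

$$\prod_\ell(1+2mw_\ell)^{d_\xi}. \tag{8}$$

Since $1+2mw_\ell\le1+6r^2w_\ell\le(1+rw_\ell)^3$, the classes define a rectangle partition with $H\le3\kappa'$. It does not restrict $x$, so $\Sigma_R=I$.

On each class, the vector $(\sqrt{p_i}f(x^i,\xi))_i$ is affine in $(E_\xi(\xi),b(\xi))$. It thus stays in an affine subspace of dimension at most $d_\xi+1$. By principal component analysis, its conditional mean squared distance from $FM\xi$ is at least

$$T_{d_\xi+1}(FM\Sigma_R'^{1/2})=T_{d_\xi+1}(M\Sigma_R'^{1/2}).$$

The unconditional mean squared distance is $\sum_ip_i\varepsilon(x^i)$. Lemma 5 with $\nu=d_\xi+1\le2\kappa'$ completes the proof of (7). □

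#### Proof of part (b)

Take $k$ from (7) and put $p=\lceil tk\rceil$. Let $W$ be $M$ with its first $p$ singular components removed, and put $B=x^\top W\xi$ and $S=S_k(W)$. Then

$$S\le k\,\sigma_{p+1}(M)^2\le\frac kp\|M\|_F^2\le\frac{\operatorname{Var}Q}{t}.$$

Since $W$ has rank at most $r$, inequality (7) holds for $W$ with the same $k$. Applying it to all multiples of a square-integrable $f\in\mathcal F$ gives

$$|\langle B,f\rangle|\le\sqrt S\,\|f\|. \tag{9}$$

We may assume that $\widehat Q\in L^2$. Put $f=\widehat Q-\mathbb EQ$ and $Z=Q-\mathbb EQ-B$. Then $Z$ is orthogonal to $B$, and $\|Z\|^2\le\operatorname{Var}Q$. Using (9),

$$\begin{aligned}\|Q-\widehat Q\|^2&=\|B\|^2-2\langle B,f\rangle+\|Z-f\|^2\\&\ge\|B\|^2-2\sqrt S\big(\|Z\|+\|Z-f\|\big)+\|Z-f\|^2\\&\ge\|B\|^2-S-2\sqrt S\,\|Z\|\\&\ge T_{p+k}(M)-\frac2{\sqrt t}\operatorname{Var}Q .\end{aligned}$$

Finally, $p+k\le3tk\le Ct\kappa$ for a suitable $C$. □

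#### Proof of part (c)

**Lemma 8.** *Let $d=d_-$ and $k=\lceil\kappa(d)/64\rceil$. For any real $c_1,\dots,c_k$, a surrogate of the given architecture with affine encoders computes $\sum_{j\le k}c_js_jt_j$ for all $s,t\in\{\pm1\}^k$.*

*Proof.* The digit $1+(s_j+t_j)/2\in\{0,1,2\}$ determines $s_jt_j$. Distribute these digits among $d$ integers written in base three. Each integer is the sum of an affine function of $s$ and an affine function of $t$. These functions are the code coordinates.

For integers $y$ and $\theta$,

$$\mathbf 1\{y\ge\theta\}=\mathrm{ReLU}(y-\theta+1)-\mathrm{ReLU}(y-\theta).$$

Hence $2(3^b-1)$ units applied to $y$ make every function of its $b$ leading digits affine in their outputs. We say that these units *read* $b$ digits. The contribution of these digits to the sum is then available to the output. The integer formed by the remaining digits is available to later layers.

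It suffices to read at least $\kappa(d)/64$ digits, padding with zero digits if necessary. Let $\kappa_\ell$ be the $\ell$-th term of (2).

- If $w_\ell\ge4d$, read $b=\lfloor\log_3(1+w_\ell/(2d))\rfloor\ge1$ digits from each integer. Since $b\ge\frac14\log_3(1+w_\ell/d)$, this reads at least $\kappa_\ell/7$ digits.
- If $4\le w_\ell<4d$, read one digit from each of $\lfloor w_\ell/4\rfloor$ integers. This reads at least $w_\ell/8\ge\kappa_\ell/12$ digits.

If the layers of width at least four contribute at least half of $\kappa(d)$, we are done. Otherwise, there are $n\ge\kappa(d)/9$ layers of width at most three, because each contributes at most $3/\ln2$. One unit from each of four successive such layers reads one digit. If $n<4$, use instead the single-unit identity

$$s_1t_1=2\,\mathrm{ReLU}(s_1+t_1)-(s_1+t_1)-1 .$$

We obtain $\max\{1,\lfloor n/4\rfloor\}\ge n/7\ge\kappa(d)/63$ products. □

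For sign vectors and diagonal $M$, apply Lemma 8 to the diagonal entries of largest absolute value. This proves the last assertion of (c).

In general, let $k=\min\{r,\lceil\kappa(d_-)/64\rceil\}$ and $S=S_k(M)\ge S_{\kappa(d_-)}(M)/64$. Write $Q=\sum_j\sigma_jX_jY_j$, where $X_j$ and $Y_j$ are the coordinates of $x$ and $\xi$ along the singular vectors. We clip the first $k$ of these coordinates and then round them to signs.

*Clipping.* For $\tau>0$ and $j\le k$, let $\epsilon_j$ be the centered version of $(X_j-\tau)_+-(-X_j-\tau)_+$, and let $P_j=X_j-\epsilon_j$. Then $|P_j|\le2\tau$. Define $\epsilon_j'$ and $P_j'$ from $Y_j$ in the same way.

For a unit vector $v$, the function $\sum_jv_j\epsilon_j$ is, up to a constant, a difference of two convex 1-Lipschitz functions of $x$. By (3), each of these has variance at most $2K^2$. Therefore $\operatorname{Cov}(P)\preceq(1+\sqrt8K)^2I$ for every $\tau$. Again by (3), we can choose $\tau=\tau(K)$ so that all $\|\epsilon_j\|$ and $\|\epsilon_j'\|$ are at most $1/(4+2\sqrt8K)$.

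Put

$$g=\sum_{j\le k}\sigma_jP_jP_j',\qquad\Delta_1=\sum_{j\le k}\sigma_j\epsilon_jY_j,\qquad\Delta_2=\sum_{j\le k}\sigma_jP_j\epsilon_j' .$$

Then $g=\sum_{j\le k}\sigma_jX_jY_j-\Delta_1-\Delta_2$. Independence and the covariance bound give $\|\Delta_1\|+\|\Delta_2\|\le\sqrt S/2$.

The interaction matrix of $\Delta_i$ has rank at most $k$ and Frobenius norm at most $\|\Delta_i\|$. Von Neumann's trace inequality thus gives $|\langle\Delta_i,Q\rangle|\le\sqrt S\|\Delta_i\|$. Consequently,

$$\langle g,Q\rangle\ge S/2,\qquad\|g\|^2\le9S/4 .$$

*Rounding.* Draw all $\theta_j,\theta_j'$ independently and uniformly from $[-2\tau,2\tau]$. Let $s_j(x)=1$ if $P_j\ge\theta_j$, and $s_j(x)=-1$ otherwise. Define $t_j(\xi)$ from $P_j'$ and $\theta_j'$ likewise. At each input, the function $f=4\tau^2\sum_{j\le k}\sigma_js_jt_j$ has mean $g$ and variance at most $16\tau^4S$ over the thresholds. Hence, for $\lambda>0$,

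$$\mathbb E_{\theta,\theta'}\|Q-\lambda f\|^2\le\|Q\|^2-\lambda S+\lambda^2\big(\tfrac94+16\tau^4\big)S .$$

Minimize over $\lambda$, and fix thresholds that do at least as well as the average. By Lemma 8, $\lambda f$ is a surrogate. This proves (c) and completes the proof of Theorem 1. □

### A.2 Discrete scenario sets

*Proof of Corollary 2.* Put $y=dL/r$ and $\Lambda=N/r\ge256$, so that $\kappa(d)=ry\log_2(1+\Lambda/y)$.

If $y=128/\log_2\Lambda$, then $y\le\sqrt\Lambda$, and so $\kappa(d)\ge64r$. By monotonicity, the same holds for all larger $y$. Theorem 1(c) then gives an exact surrogate.

Conversely, by Theorem 1(a), an error of at most $r/2$ requires

$$\frac1{2C}\le y\log_2(1+\Lambda/y)\le y\log_2\Lambda+y\log_2(1+1/y).$$

The last term tends to zero as $y\to0$. Thus either $y$ is bounded below by a positive constant or $y\log_2\Lambda\ge1/(4C)$. In both cases $y=\Omega(1/\log\Lambda)$. □

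The facility-location model of Anonymous (2026) has the following special case. There are $r$ facilities of unit capacity and $n=\lfloor r/4\rfloor$ customers with unit demand and unit profit. There are no opening or transport costs, and any set of facilities may fail. The value is

$$Q(x,\xi)=-\min\Big\{n,\ \sum_{i=1}^rx_i(1-\xi_i)\Big\},\qquad x,\xi\in\{0,1\}^r .$$

**Proposition 9** (Facility location with disruptions)**.** *For independent uniform inputs, $\operatorname{Var}Q\le3r/16$. As $r\to\infty$, every sequence of surrogates with $\kappa=o(r)$ has $\|Q-\widehat Q\|^2\ge(1-o(1))r/64$. Conditional aggregation represents $Q$ exactly with a scalar pooled state and one head unit.*

*Proof.* The value is a 1-Lipschitz function of a $\mathrm{Bin}(r,1/4)$ variable, which gives the variance bound.

Use the standardized inputs $2x-\mathbf 1$ and $\mathbf 1-2\xi$. Each diagonal entry of $M$ equals $-\frac14\mathbb P(\mathrm{Bin}(r-1,1/4)<n)$, which tends to $-1/8$. By symmetry, the off-diagonal entries are all equal. They tend to zero because $\|M\|_F^2\le3r/16$. Hence $r-1$ singular values equal $1/8+o(1)$. Theorem 1(b) with $t=\sqrt{r/\kappa}$ gives the lower bound.

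For the last assertion, take $z=\sum_i\mathrm{ReLU}(x_i-\xi_i)$. Then $Q=\mathrm{ReLU}(n-z)-n$. □

### A.3 Proof of Theorem 3

**Part (a), lower bound.** The case $d=r$ is trivial, so let $d<r$. Let $Y$ be the $d$-skeleton of $[-1,1]^r$. It is centrally symmetric, and it is $(d-1)$-connected because it is the $d$-skeleton of a contractible complex. Successive extension over hemispheres therefore gives a continuous odd map $\phi:\mathbb S^d\to Y$ (see Matoušek, 2003, Section 5.3).

Apply the Borsuk–Ulam theorem to $z\mapsto E_\xi((\mathbf 1+\phi(z))/2)$. It gives $v\in Y$ such that the scenarios $(\mathbf 1+v)/2$ and $(\mathbf 1-v)/2$ have the same code.

At least $r-d$ coordinates of $v$ equal $\pm1$, and at least $\lceil(r-d)/2\rceil$ of these share a sign. Let $x$ be the indicator of those coordinates. The two true values at $x$ differ by at least $\lceil(r-d)/2\rceil$, while the two predictions agree. One prediction therefore has error at least half this difference.

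**Part (a), upper bound.** Encode the first $d-1$ coordinates of $\xi$ and the sum $z$ of the remaining $k=r-d+1$ coordinates. Suppose $x$ selects $p$ of these $k$ coordinates. Their sum lies in the interval

$$\big[\max\{0,z-k+p\},\ \min\{p,z\}\big].$$

Its length is at most $\min\{p,k-p\}\le\lfloor k/2\rfloor=\lceil(r-d)/2\rceil$. Predict its midpoint, and add the known contribution of the first $d-1$ coordinates. □

**Part (b).** The identity $Q=\sum_i\mathrm{ReLU}(x_i+\xi_i-1)$, also used by Anonymous (2026), gives an exact surrogate with $N=r$. For the lower bound, we modify the proof of Lemma 7 so that each unit reveals little more than one bit about $x$.

*An asymmetric partition.* Choose $q=q(\delta)\ge2$ such that

$$(1-\delta)\frac q{q-1}\big(\ln2+\eta(1/q)\big)\le(1-\delta/2)\ln2 .$$

Process the units in order. For a unit with preactivation $\alpha(x)-\gamma(\xi)$, form the $q$-grid and reveal the cell of $\gamma(\xi)$. Then reveal whether the comparison is undecided and, if it is not, whether the unit is active. Given the cell, this second message is a function of $x$, and its entropy is at most $\ln2+\eta(1/q)$. Repeat with a new grid while the comparison is undecided.

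The expected total number of rounds is at most $Nq/(q-1)$. Applying the chain rule to each side separately gives

$$\mathbb E_R\ln\frac1{\mathbb P(R_x)}\le(1-\delta/2)\,r\ln2,\qquad\mathbb E_R\ln\frac1{\mathbb P(R_\xi)}\le2r\ln(2q). \tag{10}$$

The surrogate is additive on each rectangle. Lemma 6 with $\nu=0$ thus gives $\|Q-\widehat Q\|^2\ge\mathbb E_R\operatorname{tr}(\Sigma_R\Sigma_R')$.

*Reduction to coordinates.* As is customary in information-theoretic direct-sum arguments, we expose the two inputs in opposite orders. Under the law conditioned on $R$, put

$$v_j=\mathbb E\operatorname{Var}(x_j\mid x_{<j}),\qquad v_j'=\mathbb E\operatorname{Var}(\xi_j\mid\xi_{>j}).$$

Gram–Schmidt orthogonalization gives $\Sigma_R=FF^\top$ with $F$ lower triangular, and $\Sigma_R'=F'F'^\top$ with $F'$ upper triangular. The squared diagonal entries are the errors of the corresponding best affine predictions. Hence $F_{jj}^2\ge v_j$ and $(F'_{jj})^2\ge v_j'$. The diagonal entries of $F^\top F'$ are $F_{jj}F_{jj}'$, so

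$$\operatorname{tr}(\Sigma_R\Sigma_R')=\|F^\top F'\|_F^2\ge\sum_jv_jv_j'. \tag{11}$$

Let $J$ be uniform on $\{1,\dots,r\}$ and independent of $R$.

*The decision side.* The inequality $\ln(1/p)\le(1-p)/\sqrt p$ implies $\eta(p)\le2\sqrt{p(1-p)}$. The chain rule and Jensen's inequality then give $\ln|R_x|\le2\sum_j\sqrt{v_j}$. By (10),

$$\mathbb E\sqrt{v_J}\ge\frac{\delta\ln2}4\ge\frac\delta6 .$$

Since $\sqrt{v_J}\le1/2$, we have $\sqrt{v_J}\ge\delta/12$ with probability at least $\delta/6$.

*The scenario side.* Let $-g_j$ be the conditional differential entropy of $\xi_j$ given $\xi_{>j}$, on $R$. Then $g_j\ge0$ because $\xi_j\in[0,1]$, and $\sum_jg_j=\ln(1/\mathbb P(R_\xi))$. The Gaussian entropy bound gives $v_j'\ge e^{-2g_j}/(2\pi e)$. By (10) and Markov's inequality, $g_J>24\ln(2q)/\delta$ has probability at most $\delta/12$.

With probability at least $\delta/12$, both $\sqrt{v_J}\ge\delta/12$ and $g_J\le24\ln(2q)/\delta$ hold. By (11),

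$$\|Q-\widehat Q\|^2\ge r\,\mathbb E[v_Jv_J']\ge r\Big(\frac\delta{12}\Big)^3\frac{(2q)^{-48/\delta}}{2\pi e}.\qquad\square$$

### A.4 Injective responses without a continuous encoder

**Proposition 10** (Dimension without encoder continuity)**.** *Let $A$ be a finite set of decisions, $\Omega\subset\mathbb R^r$ a closed ball, and $h:\Omega\to\Xi$ a measurable map. Suppose that $\mathcal R_A\circ h$ is continuous and injective. Fix the widths and a dimension $d_\xi<r$. Under the uniform distribution on $A\times\Omega$, the infimum of the mean-square error over all encoders and weights is positive.*

*Proof.* By the count (8) with $m=|A|$, the response vectors of any surrogate lie in a fixed number of affine subspaces of $\mathbb R^{|A|}$, each of dimension at most $d_\xi$.

Suppose the errors of a sequence of surrogates tend to zero. Pass to a subsequence along which each of these subspaces either converges or eventually leaves every bounded set. By Fatou's lemma, $\mathcal R_A(h(a))$ lies in the union of the limit subspaces for almost every $a\in\Omega$. By continuity, this holds for every $a$.

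The preimages of the limit subspaces form a finite closed cover of $\Omega$, so one of them has nonempty interior. An open subset of $\mathbb R^r$ then injects continuously into $\mathbb R^{d_\xi}$. This contradicts invariance of domain. □

### A.5 Worst-scenario selection

**Proposition 11** (Selection among sampled scenarios)**.** *In the setting of Theorem 1(a), write $Q=a(x)+b(\xi)+x^\top M\xi$ with $a,b\in L^2$. Draw $n$ independent copies $\xi^1,\dots,\xi^n$ of $\xi$, independently of $x$. Let $\hat\jmath$ be the smallest index maximizing $\widehat Q(x,\xi^j)$. Then, for some $C=C(K)$,*

$$\mathbb E\,Q(x,\xi^{\hat\jmath})\le\mathbb E\,a(x)+\mathbb E\max_jb(\xi^j)+\sqrt{n\,S_{C\kappa(d_+)}(M)} .$$

*Proof.* Fix $j$ and all candidates other than $\xi^j$. The indicator $I_j$ of $\{\hat\jmath=j\}$ is determined by comparing $\widehat Q(x,\xi^j)$ with at most two functions of $x$. These are the largest prediction among the earlier candidates and the largest among the later ones.

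Refine the partition of Lemma 7(i) by these comparisons. The resulting partition has entropy at most $11\kappa(d_+)+4\ln9$, and $I_j$ is constant on each rectangle. Lemmas 5 and 6 apply to every multiple of $I_j$, so the argument for (9) applies as well. Averaging over the other candidates and using Jensen's inequality gives

$$\mathbb E[I_j\,x^\top M\xi^j]\le\sqrt{S_{C\kappa(d_+)}(M)\;\mathbb P(\hat\jmath=j)} .$$

Sum over $j$, apply the Cauchy–Schwarz inequality, and use $b(\xi^{\hat\jmath})\le\max_jb(\xi^j)$. □

The first two terms in the bound are the value attained by maximizing $b(\xi^j)$, a rule that ignores $x$. For the family of Theorem 3(b) with $n=2$, a surrogate improves on this rule by at most $O(\sqrt{\kappa(d_+)})$. By the central limit theorem, selection with the true values improves on it by $\Theta(\sqrt r)$.
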